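# Conservation of Odds: Eigenlearning Beyond Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression (KRR) on $n$ samples has at most $n$ units of "learnability" to divide among its eigenmodes (Simon et al., 2023). We ask what becomes of this law when the $\ell_2$ penalty is replaced by an $\ell_p$ penalty with $1<p<2$, so that the learner is nonlinear and selects features. On homogeneous domains a conservation law survives, but for a different quantity: the *odds* $\mathcal L/(1-\mathcal L)$ of learnability. The budget is asymptotically $n^{q/2}/\mathbb E|G|^q$, where $1/p+1/q=1$ and $G$ is a standard Gaussian. We also prove equations for the test risk on general targets. No Gaussian universality assumption is made. We use these results to:

1. find the sample complexity of any large family of parities, including the leading constant,
2. give a sample complexity lower bound for wide two-layer networks with an $\ell_p$-penalized readout, and
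3. show that designed data can beat random data by a constant factor.

## 1 Introduction

Simon et al. (2023) describe KRR as a competition among eigenmodes. Train on one eigenfunction at a time, and call the overlap of the predictor with the target the learnability $\mathcal L_i$ of that mode. At zero ridge these numbers sum to $n$. They also follow, approximately, the Fermi–Dirac sigmoid $\lambda_i/(\lambda_i+\kappa)$, which those authors propose as a way to recognize KRR.

Their conservation law is the trace of a projector, so it depends on linearity. A nonlinear learner can look in different directions for different targets. Does it still have a budget, and if so, of what?

We answer this for $\ell_p$-penalized regression in the eigenbasis. The competition among modes survives exactly. The sigmoid survives too, so it is not particular to kernels. What changes is the price of learning. Bringing a mode to learnability $\mathcal L$ costs $\mathcal L/(1-\mathcal L)$, paid from a budget of order $n^{q/2}$. Feature selection therefore buys many more modes, but makes high accuracy expensive.

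Section 2 fixes notation. Section 3 states the conservation law and Section 4 the risk equations. Section 5 gives three applications. Proofs of the main results are in the appendices.

### 1.1 Related work

Dimension arguments limit how many orthogonal functions a linear method can learn (Kamath et al., 2020; Hsu, 2025). They need the predictor to lie in a fixed $n$-dimensional space, which fails for $p<2$.

The closest work on risk is Donhauser et al. (2022). They determine the error of $\ell_p$ interpolation up to constants, for isotropic Gaussian features, a sparse target, and at most $n^{q/2}/\mathrm{polylog}(n)$ features. Koehler et al. (2021) and Kur et al. (2024) give bounds for general norms. The idea that memorizing a residual costs in proportion to its $L_2$ norm appears, for Gaussian features, in Koehler et al. We obtain exact asymptotics at the critical scale $n^{q/2}$, with dependent non-Gaussian features and unequal eigenvalues.

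Learnability turns out to equal the $\ell_q$ *sensitivity* used in importance sampling (Langberg and Schulman, 2010). Sensitivities are known to sum to at most $n^{q/2}$ (see Woodruff and Yasuda, 2023). Latała and Nayar (2019) improve this to $\binom{n+q/2-1}{q/2}$ for even $q$. They ask whether the rotation-invariant value, asymptotically $n^{q/2}/\mathbb E|G|^q$, is the worst case over all matrices. We prove that it is the asymptotic maximum for randomly sampled homogeneous systems, for every real $q>2$, and we describe the attainable profiles.

A similar pair of prices occurs in wireless communication. A user needing signal-to-interference ratio $\beta$ consumes bandwidth $\beta/(1+\beta)$ under the optimal linear receiver and $\beta$ under a matched filter (Tse and Hanly, 1999).

## 2 Preliminaries and notation

Let $\phi_1,\dots,\phi_M$ be orthonormal under the data distribution, with eigenvalues $\lambda_j>0$ and $\operatorname{tr}\Lambda=\sum_j\lambda_j$. The dataset $\mathcal D$ consists of $n$ i.i.d. samples $(x_a,y_a)$. Write $\mathbf y=(y_a)_a$, $\Phi_j=(\phi_j(x_a))_a$ and $K=\sum_j\lambda_j\Phi_j\Phi_j^\top$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for population $L_r$ norms, and $\|\cdot\|=\|\cdot\|_2$.

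Fix $1<p<2$ and $q=p/(p-1)>2$. The predictor is $\hat f=\sum_j\hat v_j\phi_j$, where $\hat v$ is the unique minimizer of

$$
\sum_j\lambda_j^{1-p}|w_j|^p+\delta^{1-p}\Big|\mathbf y-\sum_jw_j\Phi_j\Big|^p. \tag{1}
$$

At ridge $\delta=0$, the second term is replaced by the constraint of interpolation. Setting $p=2$ would give KRR. Define

$$
m_q=\mathbb E|G|^q,\qquad N=n^{q/2}/m_q .
$$

### 2.1 The eigensystem

In asymptotic statements $n\to\infty$, and everything may vary with $n$ except $p$ and a constant $B$. We use two assumptions.

- **(A1) Bounded moments.** $\|\phi_j\|_{6q}\le B$ for all $j$.
- **(A2) Homogeneity.** For each eigenvalue $\lambda$, the function $\sum_{j:\lambda_j=\lambda}\phi_j^2$ is constant.

We call the eigensystem *diffuse* if also

$$
\frac{n\max_j\lambda_j}{\operatorname{tr}\Lambda}\to0
\qquad\text{and}\qquad
\gamma^2\equiv\sum_{i,j}\frac{\lambda_i\lambda_j}{(\operatorname{tr}\Lambda)^2}\operatorname{Cov}(\phi_i^2,\phi_j^2)^2\to0. \tag{2}
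$$

Parities on the hypercube satisfy (A1) and (A2) with any eigenvalues. So do Fourier modes on the circle with rotation-invariant eigenvalues. In both cases each $\phi_i^2$ is correlated with boundedly many $\phi_j^2$, so the first condition in (2) implies the second.

## 3 Learnability and the conservation of odds

Let $\mathcal L_i^{\mathcal D}=\langle\phi_i,\hat f\rangle$, where $\hat f$ is trained on the noiseless labels $\Phi_i$. Let $\mathcal L_i=\mathbb E\mathcal L_i^{\mathcal D}$.

**Proposition 1.** *For every orthonormal system and every dataset,*

$$
\mathcal L_i^{\mathcal D}=\frac{\lambda_i}{\lambda_i+\kappa_i},\qquad
\kappa_i=\min_{\alpha\cdot\Phi_i=1}\Big(\sum_{j\ne i}\lambda_j|\alpha\cdot\Phi_j|^q+\delta|\alpha|^q\Big), \tag{3}
$$

*with $\kappa_i=\infty$ if $\Phi_i=0$. The minimum of (1) is $(\mathcal L_i^{\mathcal D}/\lambda_i)^{p-1}$. Moreover:*

*(a) $\mathcal L_i^{\mathcal D}\in[0,1]$, and adding a sample cannot decrease it.*

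*(b) $\mathcal L_i^{\mathcal D}$ is nondecreasing in $\lambda_i$, and nonincreasing in $\delta$ and in every other $\lambda_j$.*

*(c) The expected test MSE on $\phi_i$ is at least $(1-\mathcal L_i)^2$.*

*(d) $\sum_i\mathcal L_i^{\mathcal D}\le n^{q/2}$.*

The modes thus compete just as they do in KRR. Our main result identifies what they compete for.

> **Theorem 2 (Conservation of odds).** *Assume (A1) and (A2).*
>
> *(a) For all eigenvalues and all $\delta\ge0$, there are deterministic $\ell_i\in[0,1)$ with*
> $$\sum_i\frac{\ell_i}{1-\ell_i}\le N\qquad\text{and}\qquad\sum_i\mathbb E(\mathcal L_i^{\mathcal D}-\ell_i)_+=o(N).$$
>
> *(b) If the eigensystem is diffuse and $\delta=0$, the whole budget is spent. With $\kappa=\operatorname{tr}\Lambda/N$ and $\ell_i=\lambda_i/(\lambda_i+\kappa)$,*
> $$\sum_i\frac{\ell_i}{1-\ell_i}=N\qquad\text{and}\qquad\sum_i\mathbb E|\mathcal L_i^{\mathcal D}-\ell_i|=o(N).$$
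>
> *(c) If the $\phi_i$ take values $\pm1$, every allocation within budget is attainable at every $n$. Given $\ell_i\in(0,1)$ whose odds sum to at most $N$, the choice $\lambda_i=\ell_i/(1-\ell_i)$, $\delta=0$ gives $\mathcal L_i\ge\ell_i$ for all $i$.*

On the hypercube, (a) and (c) determine which learnability profiles can be met, up to a total error of $o(N)$. For example, $p=4/3$ gives the budget $n^2/3$, and $p=6/5$ gives $n^3/15$.

## 4 Theory

We now treat general targets. Let $v_i=\mathbb E[y\phi_i(x)]$ and $\epsilon^2=\mathbb Ey^2-\sum_iv_i^2$, so that $\epsilon^2$ includes both label noise and target power outside the span. The rule (1) is homogeneous in $\mathbf y$, so we normalize $\mathbb Ey^2=1$.

**Sketch of proof.** The learner can fit part of the target with the correct modes and memorize the rest with all the others. We construct a nearly optimal memorizer explicitly. Its weight on each mode is a smoothed $(q-1)$th power of that mode's empirical correlation with the residual. These correlations are asymptotically Gaussian, which produces $m_q$.

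Theorem 2 needs more, because $K$ may be singular or nearly so, and a mode can exploit the degenerate directions. A four-cycle estimate and a reweighting argument show that these directions supply only $o(N)$ learnability.

### 4.1 The $\ell_p$ eigenlearning equations

> **Theorem 3.** *Assume (A1), (A2) and diffuseness. Define $\kappa$ by*
> $$n^{q/2}=m_q\sum_i\frac{\lambda_i}{\kappa}+\frac\delta\kappa. \tag{4}$$
> *Suppose that $\|y\|_{6q}\le B$, that $\max_i\lambda_i\le B\kappa$, and that $K+\delta I\succeq(\operatorname{tr}\Lambda/B)I$ with probability tending to one. Then the equations*
> $$\frac{\ell_i}{1-\ell_i}=\frac{\lambda_i}{\kappa}\left(\frac{(1-\ell_i)^2v_i^2}{\mathcal E}\right)^{q/2-1},\qquad \mathcal E=\sum_i(1-\ell_i)^2v_i^2+\epsilon^2 \tag{5}$$
> *have a unique solution with $\ell_i\in[0,1)$. In probability,*
> $$\Big\|\hat f-\sum_i\ell_iv_i\phi_i\Big\|\to0\qquad\text{and}\qquad\|y-\hat f\|^2-\mathcal E\to0 .$$

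The condition on $K$ is automatic if $\delta\ge\operatorname{tr}\Lambda/B$. It is also automatic at zero ridge when $p<4/3$ and $B\ge2$, because then $\mathbb E\|K/\operatorname{tr}\Lambda-I\|_F^2\le Bn^2/N\to0$.

### 4.2 Interpretation of the equations

For a single noiseless mode, the bracket in (5) equals one and we recover the sigmoid. Its shape is the same for every $p$. The penalty shows in how fast it moves: at fixed spectrum and ridge, $\kappa\propto n^{-q/2}$.

For a general target, the bracket is mode $i$'s share of the test error. The learner acts like a kernel whose eigenvalues have been multiplied by a power of these shares. Spreading a target evenly over $k$ modes of equal eigenvalue divides the odds of each by $k^{q/2-1}$.

Noise is not amplified, so the overfitting coefficient of KRR is replaced by one. Instead, noise takes up a share of the error and slows the learning of the signal. Take $M$ equal eigenvalues, zero ridge, and one mode of unit amplitude plus fixed noise. As $N/M$ grows, the solution of (5) satisfies

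$$\mathcal E-\epsilon^2\sim\epsilon^{4-2p}(m_qM)^{2p-2}n^{-p}.$$

This agrees in order with the corresponding term in the Gaussian bounds of Donhauser et al. (2022).

## 5 Vignettes

### 5.1 The sample complexity of parities

Fix $\tau\in(0,1)$ and any family of $m$ parities. Suppose one choice of eigenvalues and ridge, on any set of parities, must give expected MSE at most $\tau^2$ on every member.

**Corollary 4.** *As $m\to\infty$, the smallest sufficient sample size is*

$$n=(1+o(1))\Big(m_q\,m\,\frac{1-\tau}{\tau}\Big)^{2/q}.$$

*Proof.* Proposition 1(c) requires $\mathcal L_i\ge1-\tau$ on the family, and (d) then forces $n\to\infty$. Theorem 2(a) and concavity of $\theta/(1+\theta)$ give

$$m(1-\tau)\le \frac{mN}{m+N}+o(N),$$

which is the lower bound.

For the upper bound, use only the given parities, with $\lambda_i=1$ and $\delta=c\,m_qm$. When $N\asymp m$, Theorem 3 gives MSE $(1+N/((1+c)m))^{-2}+o(1)$ in probability. Comparison with the true coefficient vector gives $\sum_j|\hat v_j|^p\le1$. The MSE is therefore at most $4$, and its expectation converges too. Let $c\to0$. ∎

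Thus $k$-sparse parities in $d$ dimensions need order $d^{2k/q}$ samples for fixed $k$, against $d^k$ for KRR.

### 5.2 Two-layer networks with an $\ell_p$ readout

Consider wide networks $g(x)=\int a(u,b)\,\sigma(u\cdot x+b)\,d\nu(u,b)$, as in Celentano et al. (2021), with $x$ uniform on the hypercube. Train $a$ by (1), with penalty $\int|a|^pd\nu$ in place of the first term. The activation is arbitrary, provided $\sigma(u\cdot x+b)\in L_q(\nu)$ for each $x$. Assume that $\nu$ is invariant under sign changes of the coordinates of $u$.

**Corollary 5.** *If such a network has expected MSE at most $\tau^2$ on each of $m\to\infty$ parities, then*

$$N\ge(1-o(1))\,\frac{m}{(1-\tau)^{-q}-1}.$$

*Proof.* Let $c_T(u,b)$ be the coefficient of the parity $\chi_T$ in the neuron $(u,b)$, and set $\lambda_T=\int|c_T|^qd\nu$. Discard parities with $\lambda_T=0$, since every network is orthogonal to them.

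Changing the signs of $u$ by $s\in\{\pm1\}^d$ multiplies $c_T$ by $\chi_T(s)$. Averaging over $s$ gives, for all $z$,

$$\int\Big|\sum_Tz_Tc_T\Big|^qd\nu\ge\int\Big(\sum_Tz_T^2c_T^2\Big)^{q/2}d\nu\ge\sum_T\lambda_T|z_T|^q .$$

By Hahn–Banach, every function $\sum_Tw_T\chi_T$ is a network with penalty at most $\sum_T\lambda_T^{1-p}|w_T|^p$. On the target $\chi_S$, the network's optimal objective is thus at most $(\mathcal L_S^{\mathcal D}/\lambda_S)^{p-1}$.

Hölder's inequality gives $\lambda_S^{1-p}|\langle g,\chi_S\rangle|^p\le\int|a|^pd\nu$. So the trained network obeys

$$|\langle g,\chi_S\rangle|^q\le\mathcal L_S^{\mathcal D}.$$

By Jensen's inequality, $\mathcal L_S\ge(1-\tau)^q$ on the family. Conclude as in Corollary 4. ∎

The order $n\asymp m^{2/q}$ is attained within this class. Cosine neurons with $u\in\{\pm\pi/2\}^S$ and $b=-\pi|S|/2$ compute $\pm\chi_S$, so Corollary 4 applies to them.

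### 5.3 Designed data can exceed the budget

The conservation law of KRR holds for every dataset. Ours needs random data.

Let $2<q<4$ and let $n$ be a power of four. Kerdock sets give $n/2$ orthogonal bases of $\pm1$ vectors in $\mathbb R^n$, with inner products $\pm\sqrt n$ between different bases (Calderbank et al., 1997). Take $d=n$, and let $x_a$ have a single $-1$, in coordinate $a$. Each of these vectors is then $\Phi_j$ for some parity.

Give those parities unit eigenvalues and set $\delta=0$. Choosing $\alpha=\Phi_i/n$ in (3) gives $\kappa_i\le n^{2-q/2}/2$. Hence

$$\sum_i\mathcal L_i^{\mathcal D}\ge(1-o(1))\,n^{q/2}=(1-o(1))\,m_qN .$$

Since $m_q>1$, no worst-case bound on sensitivities can yield Theorem 2 in this range.

## 6 Conclusions

Moving from $\ell_2$ to $\ell_p$ preserves the competition among eigenmodes and the Fermi–Dirac curve. It replaces a budget of $n$ units of learnability by a budget of $n^{q/2}/m_q$ units of odds.

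Some cases remain open. We prove equality only for diffuse eigensystems, and only the inequality for steep spectra. We give no convergence rates, and we do not treat $p=1$.

## Appendix A. Proofs: properties of learnability

Write $z^{\langle q-1\rangle}=z|z|^{q-2}$ and

$$Q(\alpha)=\sum_j\lambda_j|\alpha\cdot\Phi_j|^q+\delta|\alpha|^q.$$

By Young's inequality, for all $w$ and $\alpha$ the objective (1) is at least

$$p\,\alpha\cdot\mathbf y-(p-1)Q(\alpha). \tag{6}$$

Equality holds when $w_j=\lambda_j(\alpha\cdot\Phi_j)^{\langle q-1\rangle}$ and $\mathbf y-\sum_jw_j\Phi_j=\delta|\alpha|^{q-2}\alpha$.

The case $\Phi_i=0$ is trivial. Otherwise let $\beta$ minimize $Q$ subject to $\beta\cdot\Phi_i=1$, so that $Q(\beta)=\lambda_i+\kappa_i$. The Lagrange condition is

$$\sum_j\lambda_j(\beta\cdot\Phi_j)^{\langle q-1\rangle}\Phi_j+\delta|\beta|^{q-2}\beta=Q(\beta)\Phi_i .$$

So $\alpha=Q(\beta)^{1-p}\beta$ gives equality in (6) for $\mathbf y=\Phi_i$. It yields $\hat v_i=\lambda_i/Q(\beta)$ and optimal value $Q(\beta)^{1-p}$.

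Parts (a) and (b) follow from (3), since a new sample can be given $\alpha_{n+1}=0$. Part (c) follows from $\|\phi_i-\hat f\|^2\ge(1-\hat v_i)^2$ and Jensen's inequality.

For the known bound (d) we use a reweighting found in Latała and Nayar (2019). By (3) there are $\alpha_i$ with

$$Q(\alpha_i)\le1,\qquad t_i\equiv\alpha_i\cdot\Phi_i\ge0,\qquad\mathcal L_i^{\mathcal D}=\lambda_it_i^q. \tag{7}$$

Set $S=\sum_j\lambda_jt_j^q$ and $H=\sum_j\lambda_jt_j^{q-2}\Phi_j\Phi_j^\top$. Hölder's inequality gives $\alpha_i^\top H\alpha_i\le S^{1-2/q}$. By Cauchy–Schwarz, $t_i^2\le S^{1-2/q}\Phi_i^\top H^+\Phi_i$. Multiplying by $\lambda_it_i^{q-2}$ and summing gives $S\le nS^{1-2/q}$. ∎

## Appendix B. The cost of memorization

Assume (A1) and (A2). Normalize $\operatorname{tr}\Lambda=1$, so that $\sum_j\lambda_j\phi_j^2=1$. Put $\lambda_*=\max_j\lambda_j$ and assume $n\lambda_*\to0$. Write $\|\cdot\|_{\lambda,r}$ for the $L_r$ norm over modes under the probability weights $\lambda$.

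Let $h$ be a function of one sample with $\|h\|_{6q}$ bounded, and let $\mathbf h$ be its vector of values on $\mathcal D$. Define

$$h_j=\langle h,\phi_j\rangle,\quad \xi_j=h\phi_j-h_j,\quad s_j=\|\xi_j\|,\quad Z_j=n^{-1/2}\sum_a\xi_j(x_a,y_a).$$

Fix $\eta>0$. Constants $C$ may depend on $p$, $B$, $\eta$ and the stated bounds. All estimates are uniform in $h$.

For $s$ in a bounded interval containing all $s_j$, choose odd functions $\psi_s$, uniformly bounded together with their first six derivatives, such that

$$\mathbb E\psi_s'(sG)=1,\qquad\mathbb E|\psi_s(sG)|^p\le m_q^{1-p}s^p+\eta. \tag{8}$$

To construct them, approximate $z^{\langle q-1\rangle}/m_q$ in Gaussian $L_p$ by an odd $\psi\in C_c^\infty$. Rescale it so that $\mathbb E\psi'(G)=\mathbb EG\psi(G)=1$. For a small $s_0>0$, take $\psi_s(z)=s\psi(z/s)$ when $s\ge s_0$, and $\psi_s(z)=e^{s^2/2}\sin z$ otherwise.

**Lemma 6.** *Let $I$ be a deterministic set of boundedly many modes. Put $\omega_j=\sqrt n\,\psi_{s_j}(Z_j)$ for $j\notin I$, and $\omega_j=0$ for $j\in I$. Then:*

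*(a) $\mathbb E\big(n^{-p/2}\|\omega\|_{\lambda,p}^p-m_q^{1-p}\|h\|^p-\eta\big)_+\to0$.*

*(b) $\mathbb E\big|\mathbf h-\sum_j\lambda_j\omega_j\Phi_j\big|^2=o(n)$.*

*(c) If also $\gamma\to0$, then $\mathbb E\big|\sum_j\lambda_j|Z_j|^q-m_q\|h\|^q\big|\to0$.*

*Proof.* The covariance of $Z_j$ and $Z_k$ is $c_{jk}=\langle\xi_jh,\phi_k\rangle$. Bessel's inequality gives $\sum_k\lambda_kc_{jk}^2\le C\lambda_*$.

Let the $F_j$ be uniformly bounded and uniformly Lipschitz. The bivariate central limit theorem and Gaussian interpolation give, uniformly in $j$ and $k$,

$$\mathbb EF_j(Z_j)F_k(Z_k)=\mathbb EF_j(s_jG)\,\mathbb EF_k(s_kG)+O(|c_{jk}|)+o(1). \tag{9}$$

Hence $\sum_j\lambda_j\big(F_j(Z_j)-\mathbb EF_j(s_jG)\big)\to0$ in $L_2$.

*(a)* Apply this to $F_j=|\psi_{s_j}|^p$ and use (8). Homogeneity gives $\sum_j\lambda_js_j^2\le\|h\|^2$, so $\sum_j\lambda_js_j^p\le\|h\|^p$.

*(b)* By symmetry it suffices to treat the first sample. Let $Z_j^-$ omit its summand, and evaluate $h$, $\xi_j$ and $\phi_j$ at that sample. For $j\notin I$,

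$$\omega_j=\sqrt n\,\psi_{s_j}(Z_j^-)+\psi_{s_j}'(Z_j^-)(h\phi_j-h_j)+O(\xi_j^2/\sqrt n).$$

Multiply by $\lambda_j\phi_j$ and sum. By independence and orthonormality, the first term has second moment at most $Cn\sum_j\lambda_j^2\le Cn\lambda_*$. The part containing $h_j$ has second moment at most $C\lambda_*^2$. The remainder is $O(n^{-1/2})$ in $L_2$.

By homogeneity, what is left differs from $h$ by $h\sum_j\lambda_jY_j\phi_j^2$, where $Y_j=\mathbf 1_{j\notin I}\psi_{s_j}'(Z_j^-)-1$. This has second moment

$$\sum_{j,k}\lambda_j\lambda_k\,\mathbb E[h^2\phi_j^2\phi_k^2]\,\mathbb E[Y_jY_k].$$

It tends to zero by (8) and (9), which also holds for $Z^-$, because $I$ has weight $O(\lambda_*)$.

*(c)* Rosenthal's inequality bounds $\mathbb E|Z_j|^{3q}$. Truncation and (9) then give $\sum_j\lambda_j(|Z_j|^q-m_qs_j^q)\to0$ in $L_1$. Next,

$$s_j^2-\|h\|^2=\operatorname{Cov}(h^2,\phi_j^2)-h_j^2 .$$

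We have $\sum_j\lambda_jh_j^2\le C\lambda_*$. Bounding the operator norm of a Gram matrix by its Hilbert–Schmidt norm gives $\sum_j\lambda_j\operatorname{Cov}(h^2,\phi_j^2)^2\le\gamma\operatorname{Var}(h^2)$. So $\sum_j\lambda_js_j^q-\|h\|^q\to0$. ∎

Now take $h=\phi_i$ and $I=\{i\}$, and call the resulting weights $W_{ij}$. This array is symmetric with zero diagonal. It acts on $L_2(\lambda)$ by $(Wg)(i)=\sum_j\lambda_jW_{ij}g(j)$.

**Lemma 7.** $\mathbb E\operatorname{tr}W^4\le Cn$.

*Proof.* We have

$$\operatorname{tr}W^4=\sum_{i,j,k,l}\lambda_i\lambda_j\lambda_k\lambda_l\,W_{ij}W_{jk}W_{kl}W_{li}.$$

Quadruples with a repeated index have weight at most $6\lambda_*$ and contribute $O(n^2\lambda_*)$. For the others, the product is $n^2F(Z)$. Here $Z\in\mathbb R^4$ is the normalized sum of i.i.d. copies of the centered vector $(\phi_i\phi_j,\phi_j\phi_k,\phi_k\phi_l,\phi_l\phi_i)$. The function $F$ is a product of four odd functions, so $F(-z)=F(z)$.

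Replace the summands one at a time by Gaussians of the same covariance, expanding to fourth order. Each step changes $\mathbb EF$ by

$$O(n^{-3/2})\,|\mathbb E\nabla^3F(Z')|+O(n^{-2}),$$

where $Z'$ is the sum of the other normalized summands. Since $\nabla^3F$ is odd, its mean under any centered Gaussian is zero. A second replacement argument, to third order, therefore gives $\mathbb E\nabla^3F(Z')=O(n^{-1/2})$. The total change is $O(1/n)$.

For the Gaussian vector, multiply the off-diagonal covariances $c_{ee'}$ by $t\in[0,1]$. The $t$-derivative of $\mathbb EF$ is $\sum_{e<e'}c_{ee'}\mathbb E\,\partial_e\partial_{e'}F$. At $t=0$ both $\mathbb EF$ and this derivative vanish, because an undifferentiated odd factor remains. The second derivative is $O(\sum_{e<e'} c_{ee'}^2)$.

Each $c_{ee'}$ has the form $\langle\phi_i\phi_j^2,\phi_k\rangle$ or $\langle\phi_i\phi_j\phi_k,\phi_l\rangle$. By Bessel's inequality its square has weighted average $O(\lambda_*)$. Altogether, $\mathbb E\operatorname{tr}W^4\le Cn^2(1/n+\lambda_*)\le Cn$. ∎

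## Appendix C. Proof of Theorem 2 (Conservation of odds)

In C.1–C.3 we keep the assumptions of Appendix B and set $\delta=0$ and $\ell_i=\lambda_iN/(1+\lambda_iN)$. We prove

$$\sum_i\mathbb E(\mathcal L_i^{\mathcal D}-\ell_i)_+=o(N). \tag{10}$$

### C.1 $W$ nearly reproduces the span of the data

The matrix $K$ has unit diagonal, and $\mathbb EK_{ab}^2=\sum_j\lambda_j^2\le\lambda_*$ for $a\ne b$. Let $k_0$ count its eigenvalues below $1/2$. Then

$$\mathbb Ek_0\le4\,\mathbb E\|K-I\|_F^2\le4n^2\lambda_*=o(n).$$

Define $T:\mathbb R^n\to L_2(\lambda)$ by $(T\alpha)(j)=\alpha\cdot\Phi_j$, so that $T^*T=K$. Let $(e_k)$ be its left singular vectors with nonzero singular value. Put $\Delta_i^2=\sum_k(e_k-We_k)(i)^2$. Every $g$ in the range of $T$ satisfies

$$|g(i)-(Wg)(i)|\le\Delta_i\|g\|_{\lambda,2}. \tag{11}$$

Split the $e_k$ according to whether the squared singular value is at least $1/2$. The projector $P$ onto the remaining ones has rank at most $k_0$, so $\operatorname{tr}(W^2P)\le(k_0\operatorname{tr}W^4)^{1/2}$. Therefore

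$$\sum_i\lambda_i\Delta_i^2\le2\sum_i\lambda_i\Big|\Phi_i-\sum_j\lambda_jW_{ij}\Phi_j\Big|^2+2k_0+2\sqrt{k_0\operatorname{tr}W^4}.$$

By Lemmas 6(b) and 7, the right side has expectation $o(n)$.

### C.2 Ordinary modes

Take $\alpha_i$ and $t_i$ from (7), and let $g_i=T\alpha_i$. Then $\|g_i\|_{\lambda,2}\le\|g_i\|_{\lambda,q}\le1$. Define

$$N_\eta^{1/q}=\sqrt n\,(m_q^{1-p}+\eta)^{1/p},\qquad \Delta_i'=\Delta_i+\big(\|W_{i\cdot}\|_{\lambda,p}-N_\eta^{1/q}\big)_+ .$$

By C.1 and Lemma 6(a), $\mathbb E\sum_i\lambda_i\Delta_i'=o(\sqrt n)$. Since $W_{ii}=0$, Hölder's inequality and (11) give

$$t_i\le N_\eta^{1/q}(1-\mathcal L_i^{\mathcal D})^{1/q}+\Delta_i' .$$

Let $\ell_i^\eta$ solve $\ell=\lambda_iN_\eta(1-\ell)$. If $\mathcal L_i^{\mathcal D}>\ell_i^\eta$, multiplying by $\lambda_i^{1/q}$ yields

$$(\mathcal L_i^{\mathcal D})^{1/q}\le(\ell_i^\eta)^{1/q}+\lambda_i^{1/q}\Delta_i'.$$

By the mean value theorem, $(\mathcal L_i^{\mathcal D}-\ell_i^\eta)_+\le q\lambda_it_i^{q-1}\Delta_i'$. Summed over modes with $t_i\le3\sqrt n$, this has expectation $o(n^{q/2})$.

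### C.3 Exceptional modes

Put $u_i=t_i/\sqrt n$ and $J=\{i:u_i>3\}$, and define

$$A=\sum_{j\in J}\lambda_ju_j^q,\qquad H=\sum_{j\in J}\lambda_ju_j^{q-2}\Phi_j\Phi_j^\top .$$

The total learnability of $J$ is $n^{q/2}A$, and $A\le1$ by Proposition 1(d). Hölder's inequality gives $\alpha_i^\top(K+H)\alpha_i\le2$. Hence $nu_i^2\le2\Phi_i^\top(K+H)^+\Phi_i$. Multiply by $\lambda_iu_i^{q-2}$ and sum over $J$:

$$nA\le2\operatorname{tr}\big((K+H)^+H\big)\le2k_0+4\operatorname{tr}H .$$

For the last step, work in an eigenbasis of $K+H$. At most $k_0$ eigenvalues lie below $1/2$, and each of those directions contributes at most one to the trace.

Let $\zeta$ be the $L_{q/2}(\lambda)$ norm of $j\mapsto|\Phi_j|^2/n-1$. By (A1), $\mathbb E\zeta\to0$. Hölder's inequality gives $\operatorname{tr}H\le nA/9+n\zeta$. Thus

$$\tfrac59A\le2k_0/n+4\zeta,$$

and $\mathbb EA\to0$.

Finally, $\sum_i(\ell_i^\eta-\ell_i)\le N_\eta-N$. Letting $n\to\infty$ and then $\eta\to0$ proves (10).

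### C.4 Conclusion

*Part (a).* Let $R=\sqrt{nN}$, so that $n\ll R\ll N$. If $M\le R$, take $\ell_i=0$. Otherwise, by continuity, choose $c>0$ with $\sum_j\min(\lambda_j,c)=Rc$.

At most $R$ eigenvalues exceed $c$, and those modes contribute at most $R=o(N)$. By Proposition 1(b), capping the eigenvalues at $c$ and removing the ridge cannot decrease the learnability of any other mode. The capped spectrum satisfies (A2), and after normalization it has $\lambda_*\le1/R$. Apply (10) to it.

*Part (b).* It remains to bound $\mathcal L_i^{\mathcal D}$ from below. Choosing $\alpha=\Phi_i/|\Phi_i|^2$ in (3) gives

$$N\kappa_i\le\rho_i\equiv\Big(\frac n{|\Phi_i|^2}\Big)^q\frac1{m_q}\sum_{j\ne i}\lambda_j\Big|\frac{\Phi_i\cdot\Phi_j}{\sqrt n}\Big|^q ,$$

with $\rho_i=\infty$ if $\Phi_i=0$. By Lemma 6(c), $\rho_i\to1$ in probability, uniformly in $i$. Also,

$$(\ell_i-\mathcal L_i^{\mathcal D})_+\le\ell_i\min\{1,(\rho_i-1)_+\}.$$

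Since $\sum_i\ell_i\le N$, the expected total shortfall is $o(N)$.

*Part (c).* For $j\ne i$, the product $\Phi_i\cdot\Phi_j$ is a sum of $n$ independent fair signs. For $q\ge2$, its $q$th absolute moment is at most $m_qn^{q/2}$ (Haagerup, 1981). Choosing $\alpha=\Phi_i/n$ gives $\mathbb E\kappa_i\le\operatorname{tr}\Lambda/N\le1$. By Jensen's inequality, $\mathcal L_i\ge\lambda_i/(\lambda_i+1)=\ell_i$. ∎

## Appendix D. Proof of Theorem 3 (the eigenlearning equations)

Rescale $\lambda$ and $\delta$ together so that $\operatorname{tr}\Lambda=1$. Put $\theta_j=\lambda_j/\kappa\le B$ and $b=m_q/(m_q+\delta)$. Then $1/\kappa=bN$ and $\delta/\kappa=(1-b)n^{q/2}$. Multiplying (1) by $\kappa^{p-1}$, the learner minimizes

$$\mathcal C(w,e)=\sum_j\theta_j^{1-p}|w_j|^p+(1-b)^{1-p}\big(|e|/\sqrt n\big)^p\quad\text{subject to}\quad\sum_jw_j\Phi_j+e=\mathbf y,$$

where $e=0$ if $b=1$. Since $p<2$,

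$$|w|^p\le B^{p-1}\sum_j\theta_j^{1-p}|w_j|^p. \tag{12}$$

### D.1 The population problem

Write $f_w=\sum_jw_j\phi_j$, and define

$$\mathcal J(w)=\sum_j\theta_j^{1-p}|w_j|^p+\|y-f_w\|^p,\qquad \mathcal J^*(h)=p\langle h,y\rangle-(p-1)\Big(\sum_j\theta_j|h_j|^q+\|h\|^q\Big).$$

The function $\mathcal J$ is strictly convex. Let $w^*$ be its minimizer, $r=y-f_{w^*}$, and $h^*=\|r\|^{p-2}r$, taken to be zero if $r=0$. Stationarity reads

$$w_j^*=\theta_j(h_j^*)^{\langle q-1\rangle}.$$

It implies $|w^*|\le B\|r\|$. Together with $\mathcal J(w^*)\le\mathcal J(0)=1$, this gives $(1+B)^{-1}\le\|r\|\le1$.

With $w_j^*=\ell_jv_j$ and $\mathcal E=\|r\|^2$, stationarity is equivalent to (5), where $\ell_j=0$ if $v_j=0$. This proves existence and uniqueness. Equality in Young's inequality gives $\mathcal J(w^*)=\mathcal J^*(h^*)$.

Let $I=\{j:|h_j^*|>\eta\}$, so that $|I|\le\eta^{-2}$. Let $w'$ be the restriction of $w^*$ to $I$. The discarded penalty is

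$$\sum_{j\notin I}\theta_j|h_j^*|^q\le B\eta^{q-2}.$$

Write $o_\eta(1)$ for terms that vanish as $\eta\to0$, uniformly in $n$. By (12), $|w'-w^*|=o_\eta(1)$.

Put $r'=y-f_{w'}$ and $h=\|r'\|^{p-2}r'$. For fixed small $\eta$, both have bounded $L_{6q}$ norm. The functional $\mathcal J^*$ is uniformly Lipschitz on bounded subsets of $L_2$. Hence $\mathcal J(w')\le\mathcal J^*(h)+o_\eta(1)$.

### D.2 A lower bound on the cost

Apply (6) to $\mathcal C$ with $\alpha=\mathbf h/n$. The law of large numbers gives

$$\alpha\cdot\mathbf y=\langle h,y\rangle+o_P(1),\qquad(\delta/\kappa)|\alpha|^q=(1-b)\|h\|^q+o_P(1).$$

Also $\alpha\cdot\Phi_j=h_j+Z_j/\sqrt n$. There are $O(\sqrt n)$ modes with $|h_j|>n^{-1/4}$. Over these, $\sum\theta_j\mathbb E|Z_j/\sqrt n|^q\to0$. Over the others, $\sum\theta_j|h_j|^q\to0$. Minkowski's inequality on each set and Lemma 6(c) give

$$\sum_j\theta_j|\alpha\cdot\Phi_j|^q\le\sum_j\theta_j|h_j|^q+b\|h\|^q+o_P(1).$$

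Therefore $\min\mathcal C\ge\mathcal J^*(h)-o_P(1)$.

### D.3 A nearly optimal solution

Apply Lemma 6 to $r'$ and $I$. Put $u_j=b\lambda_j\omega_j$ and $e=(1-b)\mathbf r'$. The supports of $u$ and $w'$ are disjoint, and

$$\sum_j\theta_j^{1-p}|u_j|^p=bN^{1-p}\|\omega\|_{\lambda,p}^p.$$

Lemma 6(a) and the law of large numbers give

$$\mathcal C(w'+u,e)\le\mathcal J(w')+m_q^{p-1}\eta+o_P(1).$$

Moreover, $|u|^2\le Cn\lambda_*\to0$.

By Lemma 6(b), this pair misses the constraint by a vector $e_0$ with $|e_0|=o_P(\sqrt n)$. Let $\beta=(K+\delta I)^{-1}e_0$. Adding $\lambda_j\beta\cdot\Phi_j$ to each coefficient and $\delta\beta$ to $e$ restores the constraint.

With probability tending to one, $K+\delta I\succeq c(1+\delta)I$ for a constant $c>0$. By Hölder's inequality, the correction then has cost at most

$$\kappa^{p-1}(1+\delta)^{1-p/2}\big(e_0^\top(K+\delta I)^{-1}e_0\big)^{p/2}\le C\big(|e_0|/\sqrt n\big)^p=o_P(1).$$

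We thus have a feasible pair whose cost is bounded and within $o_\eta(1)+o_P(1)$ of the minimum. By (12), its coefficient vector is within $o_\eta(1)+o_P(1)$ of $w^*$.

The norm $\mathcal C^{1/p}$ is an $\ell_p$ sum of Euclidean norms, so it embeds isometrically in $L_p$. It is therefore uniformly convex, with a modulus depending only on $p$. The midpoint of our pair and the optimal pair is feasible, so the two are within $o_\eta(1)+o_P(1)$ in this norm. By (12),

$$|\hat v-w^*|\le o_\eta(1)+o_P(1).$$

Letting $\eta\to0$ proves the claim for $\hat f$. The claim for the test MSE follows by the triangle inequality. ∎
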